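# THE MAXIMUM NUMBER OF UNRESOLVED NEGATIVES IN NONADAPTIVE GROUP TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objects are divided into parts, and exactly $j_l$ of the $n_l$ objects in part $l$ are positive. A negative object is unresolved if it occurs only in positive group tests. Let $H=\sum_l j_l\ln(n_l/j_l)$. When the $j_l$ and $H/\sum_l j_l$ are large, about $H/(\ln 2)^2$ nonadaptive tests keep the expected number of unresolved negatives small. We ask whether as few tests can keep this number small for every configuration of the positives, and we show that they cannot. There are absolute constants $\delta>0$ and $j_0$ such that, if every $j_l\ge j_0$, such a guarantee asymptotically requires at least $H/((\ln2)^2-\delta)$ tests. In particular, superimposed list-decoding codes of strength $s\ge j_0$ have rate at most $(\ln 2-\delta)/s$ for every list size. This improves the bound $1/s$ and is strictly below the capacity of almost disjunctive codes. The constants $\delta$ and $j_0$ are not computed.

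**Key words.** group testing, unresolved negatives, two-stage screening, superimposed codes, list decoding, stochastic localization

**AMS subject classifications.** 05D40, 60C05, 62K05, 94A15, 94B65

## 1. Introduction

A group test reports whether a pool of objects contains a positive. After a battery of such tests, each object found in a negative pool is cleared. The remaining negative objects are *unresolved*, and a screening laboratory ordinarily retests them one by one.

Bruno, Sun, and Torney [3] studied objects divided into parts, each part holding a known number of uniformly placed positives. They minimized the expected number of unresolved negatives over random incidence designs, and they also gave its variance. We consider the upper extreme of the same distribution. A laboratory with a fixed capacity for retesting needs a bound which holds wherever the positives lie. Does this guarantee cost more tests, to leading order, than a good average?

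For a single part with $s$ positives, designs with such a guarantee are the superimposed list-decoding codes of D'yachkov and Rykov [6], also called list-disjunct matrices. They yield two-stage procedures of optimum order [5], but the leading constant is unknown. Let $R_\infty(s)$ denote their maximum rate, in bits per test, as the list size grows. D'yachkov, Vorobyev, Polyanskii, and Shchukin [7, 8] proved that $R_\infty(s)\ge(\log_2e+o(1))/(es)\approx0.53/s$. To our knowledge, the best upper bound has been the counting bound $1/s$. The same authors showed that rates above $(\ln2)/s\approx0.69/s$ are attainable if a vanishing fraction of the configurations is excused [8]. These bounds leave open whether the two requirements differ.

Lower bounds on the *expected* number of unresolved negatives were developed for independent positives by Berger and Levenshtein [2]. Mézard and Toninelli [12] obtained the sharp constant $(\ln2)^2$ in that setting from the FKG inequality; see [1] for a survey. A bound on the expectation cannot answer our question, because constant-weight designs attain this constant. The positives must be chosen to suit the design.

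We show that the guarantee costs a constant factor more, provided each part has more than a fixed number of positives. Section 2 states the results and reduces them to a theorem on one random set. Section 3 bounds the information needed to cover a random set by independent samples, and reaches the constant $(\ln2)^2$. Section 4 shows that, if this bound were tight, later samples could be steered toward the tests which earlier samples missed, lowering the cost further.

## 2. The model, the criterion, and the results

There are $L$ parts. Part $l$ has $n_l$ objects, and a *configuration* specifies $j_l$ of them as positive, with $0<j_l<n_l$. Put
$$j_T=\sum_l j_l,\qquad H=\sum_l j_l\ln(n_l/j_l),\qquad \lambda=\ln 2 .$$
A design with $v$ tests gives each object a *column*, the subset of $[v]=\{1,\dots,v\}$ listing the tests which contain it. Let $\tilde N$ be the number of negatives whose columns lie in the union of the columns of the positives. Let $\mathbb E(\tilde N)$ and $\tilde N_{\max}$ be its mean and maximum over all configurations.

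**THEOREM 1.** *There are absolute constants $\delta>0$ and $j_0$ such that, if $j_l\ge j_0$ for all $l$, every design with $v$ tests satisfies*
$$\tilde N_{\max}+j_T\ \ge\ j_T\exp\left\{\frac{H-(\lambda^2-\delta)v}{j_T}\right\}.$$

No relation among $v$, $L$, the $n_l$, and the $j_l$ is assumed. Theorem 1 follows from the next theorem, whose proof occupies sections 3 and 4.

**THEOREM 2.** *There are absolute constants $\delta_0>0$ and $s_0$ with the following property. If $s\ge s_0$ and $\mu_0$ is any probability law on the subsets of $[v]$, then some union $Y$ of at most $s$ sets from the support of $\mu_0$ satisfies*
$$\mu_0\{Z: Z\subseteq Y\}\ \ge\ \exp\{-(\lambda^2-\delta_0)v/s\}.$$

*Proof of Theorem 1.* Let $k_l=\lfloor j_l/s_0\rfloor$. Draw $k_l$ objects from each part $l$, uniformly and independently, and let $\mu_0$ be the law of the union of their columns. The set $Y$ given by Theorem 2, with $s=s_0$, involves at most $j_l$ objects of part $l$. Extend these objects to a configuration.

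Let $p_l$ be the fraction of objects of part $l$ whose columns are covered in this configuration. Then $\prod_l p_l^{k_l}\ge\exp\{-(\lambda^2-\delta_0)v/s_0\}$. Since $s_0k_l\ge(1-s_0/j_0)j_l$, taking $\delta=\delta_0/2$ and $j_0$ large gives $\sum_l j_l\ln(1/p_l)\le(\lambda^2-\delta)v$. The inequality of the arithmetic and geometric means completes the proof:
$$\tilde N+j_T=\sum_l n_lp_l\ \ge\ j_T\prod_l (n_lp_l/j_l)^{j_l/j_T}.\qquad\square$$

We enlarge $j_0$, if necessary, so that $(1-1/j_0)\lambda^2>\lambda^2-\delta$. To compare the two criteria, let $T_{\rm mean}$ and $T_{\max}$ be the minima over all designs of $v+\mathbb E(\tilde N)$ and of $v+\tilde N_{\max}$.

**COROLLARY 1.** *If every $j_l\ge j_0$ and $H/j_T\to\infty$, then*
$$\limsup\frac{T_{\rm mean}}H\le\frac1{(1-1/j_0)\lambda^2}<\frac1{\lambda^2-\delta}\le\liminf\frac{T_{\max}}H\le\limsup\frac{T_{\max}}H\le e .$$

*Proof.* If $v\le(1-\epsilon)H/(\lambda^2-\delta)$, Theorem 1 gives $\tilde N_{\max}\ge j_T(e^{\epsilon H/j_T}-1)$, so $\tilde N_{\max}/H\to\infty$. This proves the lower bound. The upper bounds adapt the known constant-weight constructions [7, 12]. Give each object of part $l$ an independent, uniformly random column of size $w_l$.

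For the mean, take $w_l=\lceil\log_2(n_l/j_l)\rceil$ and $v=\lceil (H+j_T)/((1-1/j_0)\lambda^2)\rceil$. A test is then negative with probability $\prod_l(1-w_l/v)^{j_l}\ge1/2$. The indicators of a uniformly random subset of given size are negatively associated. This property passes to independent collections and to increasing functions of disjoint sets of variables [11]. Hence a negative in part $l$ is unresolved with probability at most $2^{-w_l}$, and some design has $\mathbb E(\tilde N)\le j_T$.

For the maximum, take $w_l=\lceil\ln(n_l/j_l)\rceil$ and $v=\lceil e(H+j_T)\rceil$. No configuration makes more than $v/e$ tests positive. The number of columns inside a fixed set of at most $v/e$ tests is a sum of independent indicators with mean at most $j_T$. It reaches $\epsilon v$ with probability at most $(ej_T/(\epsilon v))^{\epsilon v}$, which is eventually below $2^{-v}$. A union bound over the sets gives a design with $\tilde N_{\max}\le\epsilon v$. $\square$

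For one part of $n$ objects with $s$ positives, let $R_\ell(s)$ be the upper limit, as $v\to\infty$, of the largest value of $(\log_2n)/v$ among designs with $\tilde N_{\max}<\ell$. Theorem 1 immediately gives the following bound.

**COROLLARY 2.** *For $s\ge j_0$, $R_\infty(s)=\sup_\ell R_\ell(s)\le(\ln2-\delta)/s$.*

The capacity of almost disjunctive codes, for which $\tilde N=0$ is required only for almost all configurations, exceeds $(\ln2)/s$ for every $s$ [8, Theorem 2]. It therefore exceeds $R_\infty(s)$ for $s\ge j_0$.

## 3. The information cost of covering a random set

Fix $s$, $v$, and a family $\mathcal F$ of subsets of $[v]$. Every random set to be covered is contained in some member of $\mathcal F$. If $U$ has law $\nu$, its *profile* is the vector $x=x(\nu)$ with $x_i=s\,\mathbb P(i\in U)$.

We write $\operatorname{av}f=v^{-1}\sum_i f_i$. Mutual information and relative entropy, multiplied by $s/v$, are denoted by $\mathsf I$ and $\mathsf D$. An *observation* is a random variable $\theta$ jointly distributed with $U$, and $\nu_\theta$ is the conditional law of $U$. Thus
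$$\mathbb E\,\mathsf D(\nu_\theta\|\mu)=\mathsf D(\nu\|\mu)+\mathsf I(U;\theta).\tag{1}$$

Let $K_k(\nu)$ be the minimum of $\mathsf I(U;Y)$ over all couplings in which $U\subseteq Y$ and $Y$ is a union of at most $k$ members of $\mathcal F$. Suppose $\theta$ determines a union $Y'$ of at most $m$ members. Covering $U\setminus Y'$ conditionally on $\theta$ and applying the chain rule gives
$$K_{m+k}(\nu)\le \mathsf I(U;\theta)+\mathbb E\,K_k(\text{law of }U\setminus Y'\text{ given }\theta).\tag{2}$$

Put $\psi(r)=-\ln(1-e^{-r})$, with the convention $0\cdot\psi(0)=0$. This function is decreasing and convex, $\psi'=1-e^{\psi}$, and $\psi(\lambda)=\lambda$. If the tests were hit independently, each a Poisson number of times with mean $r$, the cost of covering an element would be $\psi(r)$. The aim of this section is to attain that cost without independence among the tests.

The first lemma is a form of the usual counting argument. It will dispose of small remainders.

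**LEMMA 1.** *If $k\ge\epsilon s>0$ and $r>0$, then $K_k(\nu)\le\operatorname{av}\min\{x_i\psi(r),1/\epsilon\}+r/\epsilon$.*

*Proof.* Let $S$ be the union of $U$ and $k-1$ independent copies of $U$. Choose, as a function of $S$, a union $Y\supseteq S$ of at most $k$ members. By independence and symmetry, the mutual information of $U$ and $S$ is at most $1/k$ times the entropy of $S$.

Let $q_i=\mathbb P(i\in S)\le kx_i/s$. The binary entropy of $q_i$ is at most $1$. It is also at most $q_i\psi(r)+\ln(1+e^{-\psi(r)})\le q_i\psi(r)+r$. Sum over $i$ and multiply by $s/(kv)$. $\square$

We next arrange that a little information cannot substantially lower a profile. The device is an increment argument, in the spirit of the pinning and correlation rounding lemmas [13, 14]. Put $\chi(t)=t/(1+t)$ and $\Xi(\nu)=\operatorname{av}\chi(x_i)$.

**DEFINITION.** A law $\nu$ is *stable* if $\Xi(\nu)-\mathbb E\,\Xi(\nu_\theta)\le s^{1/4}\,\mathsf I(U;\theta)$ for every observation $\theta$. For a nonnegative vector $y$, the *defect* of $\nu$ is
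$$d(\nu,y)=\sup\left\{\mathbb E\operatorname{av}\,(y_i-x_i(\nu_\theta))_+ \;:\; \mathsf I(U;\theta)\le s^{-1/2}\right\}.$$
A number in place of $y$ denotes a constant vector.

**LEMMA 2.** (a) *Every law $\nu$ has a finitely valued observation $\theta$ for which each $\nu_\theta$ is stable and*
$$\mathsf I(U;\theta)\le s^{-1/4}\{\Xi(\nu)-\mathbb E\,\Xi(\nu_\theta)\}\le s^{-1/4}.$$
(b) *If $\nu$ is stable and $0\le y_i\le\min\{x_i,A\}$, then $d(\nu,y)\le(1+A)^{3/2}s^{-1/8}$.*

*Proof.* (a) Minimize $\mathsf I(U;\theta)+s^{-1/4}\mathbb E\,\Xi(\nu_\theta)$. This computes the convex envelope of a continuous function on a simplex, so a finitely valued minimizer exists. An unstable conditional law could be split further to lower the minimum. Comparison with the trivial observation gives the inequality.

(b) For $t,t'\ge0$,
$$\chi(t)+\chi'(t)(t'-t)-\chi(t')=\frac{(t-t')^2}{(1+t)^2(1+t')}\ge\frac{(\min\{t,A\}-t')_+^2}{(1+A)^3}.$$
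Take $t=x_i$ and $t'=x_i(\nu_\theta)$, and average over $i$ and $\theta$. When $\mathsf I(U;\theta)\le s^{-1/2}$, the left side averages to at most $s^{-1/4}$. Apply the Cauchy–Schwarz inequality. $\square$

The next lemma makes two random sets overlap while preserving both of their laws. Its proof runs two localization processes, in the sense of [4], with common jumps.

**LEMMA 3.** *Let $A\ge1$, let $s$ be large in terms of $A$, and let $y,z,\beta\in[0,A]^v$. Put $\phi_i=\ln(1+\beta_i)$. Any two laws $\nu$ and $\mu$ have a coupling $(U,X)$ with*
$$\frac sv\,\mathbb E\sum_{i\in U\cap X}\phi_i-\mathsf I(U;X)\ \ge\ \frac1s\left\{\operatorname{av}(\beta_iy_iz_i)-A^2d(\nu,z)-A^2d(\mu,y)-A^6s^{-2}\right\}.$$

*Proof.* We let laws $\nu^t$ and $\mu^t$ evolve from $\nu$ and $\mu$ for $0\le t\le1$. Write $a_i$ and $b_i$ for their current probabilities of containing $i$. Test $i$ emits a signal at rate
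$$F_i=\beta_i\min\{a_i,z_i/s\}\min\{b_i,y_i/s\}$$
until its first signal, after which $F_i=0$. When $i$ signals, both laws are conditioned on containing $i$. Between signals,
$$\frac{d}{dt}\nu^t(u)=-\nu^t(u)\sum_i\frac{F_i}{a_i}\left(1_{i\in u}-a_i\right),$$
and likewise for $\mu^t$, with $b_i$ in place of $a_i$. Terms with a zero denominator are omitted. The right sides are Lipschitz on the product of the two simplices, and there are at most $v$ signals, so the process is well defined.

The drift compensates the jumps, so $\nu^t$ and $\mu^t$ are martingales. Given the full history $\omega$ of signals, draw $U$ and $X$ independently from $\nu^1$ and $\mu^1$. Their laws are then $\nu$ and $\mu$. Their conditional laws, given the history up to time $t$, are $\nu^t$ and $\mu^t$.

The logarithm of $\nu^1(U)/\nu(U)$ is the sum of $\ln(1/a_i)$ over the signals, plus a drift term of mean zero. Therefore
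$$\mathsf I(U;\omega)=\frac sv\,\mathbb E\int_0^1\sum_iF_i\ln(1/a_i)\,dt\le\frac{A^3\ln s}{s}\le s^{-1/2},$$
and the same bound holds for $X$. The two defects thus apply at every time.

Until $i$ signals, $s^2F_i\ge\beta_iy_iz_i-A^2(z_i-sa_i)_+-A^2(y_i-sb_i)_+$. The expected number of signals, $J=\mathbb E\int_0^1\sum_iF_i\,dt$, is at most $A^3v/s^2$. It follows that $(s/v)J$ is at least the right side of the asserted inequality.

With respect to Lebesgue measure on the signal times, the history has density $p(\omega)=\exp(-\int_0^1\sum_iF_i\,dt)\prod_{(t,i)\in\omega}F_i(t-)$. Compare the joint density of $(U,X,\omega)$,
$$P(u,u',\omega)=p(\omega)\nu^1(u)\mu^1(u'),$$
with
$$Q(u,u',\omega)=\nu(u)\mu(u')\prod_{(t,i)\in\omega}\beta_i1_{i\in u\cap u'}.$$
Because $F_i\le\beta_ia_ib_i$,
$$\mathbb E\ln\frac PQ=\mathbb E\int_0^1\sum_iF_i\left(\ln\frac{F_i}{\beta_ia_ib_i}-1\right)dt\le-J .$$
Integrating $Q$ over the histories, in which each test signals at most once, gives $\nu(u)\mu(u')\prod_{i\in u\cap u'}(1+\beta_i)$. The log-sum inequality now yields
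$$\frac vs\,\mathsf I(U;X)-\mathbb E\sum_{i\in U\cap X}\phi_i\le-J.\qquad\square$$

**LEMMA 4.** *Let $A\ge1$ and let $s$ be large in terms of $A$. Let $\mu$ be a law on $\mathcal F$, $y\in[0,A]^v$, $r\in[1/A,A]^v$, $0<B\le A$, and $m\le s$. Every random set $U$, with profile $x$, has a finitely valued observation $\theta$ which includes mutually independent samples $X_1,\dots,X_m$ from $\mu$ and satisfies*
$$\mathsf I(U;\theta)+\mathbb E\operatorname{av}\min\{u_i\psi(r_i),B\}\le\operatorname{av}\min\{x_i\psi(r_i+my_i/s),B\}+C_A\left(d(\mu,y)+s^{-1/8}\right).$$
*Here $u$ is the profile of $U\setminus(X_1\cup\dots\cup X_m)$ given $\theta$, and $C_A$ depends only on $A$.*

*Proof.* Put $P_k(x)=\operatorname{av}\min\{x_i\psi(r_i+ky_i/s),B\}$, a concave function of $x$. For $k=m,m-1,\dots,1$, we perform two operations on the conditional law of the part $U'$ of $U$ which is still uncovered.

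First, make the observation of Lemma 2(a). By concavity, this does not increase the expectation of $P_k$. Let $x'$ be the profile of the resulting stable law.

Second, call $i$ *light* if $x_i'\psi(r_i+ky_i/s)\le B$. Light tests have $x_i'\le A/\psi(2A)$. For them, set
$$z_i=x_i',\qquad \phi_i=\psi(r_i+(k-1)y_i/s),\qquad \beta_i=e^{\phi_i}-1\le A .$$
For the other tests, set $z_i=\beta_i=0$. Couple $U'$ with a sample $X$ from $\mu$ by Lemma 3, and observe $X$. Its law, given all earlier observations, is $\mu$.

Let $x''$ be the conditional profile of $U'\setminus X$. Bound the terms of $P_{k-1}(x'')$ by $x_i''\phi_i$ for light tests and by $B$ for the others. Convexity of $\psi$ gives $\phi_i-\beta_iy_i/s\le\psi(r_i+ky_i/s)$. Lemmas 3 and 2(b) therefore give
$$\mathsf I(U';X)+\mathbb E\,P_{k-1}(x'')\le P_k(x')+\frac{C_A}s\left(d(\mu,y)+s^{-1/8}\right).$$

Sum over $k$, using the chain rule. The second operation does not increase the expectation of $\Xi$, since $\chi$ is increasing and concave. The information spent on the first operations thus telescopes to at most $s^{-1/4}$. $\square$

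**COROLLARY 3.** *Fix $A\ge1$ and $0<\epsilon<1$, and let $s$ be large. Let $\mu,\mu'$ be laws on $\mathcal F$ and let $y,y'\in[0,A]^v$. If $m+m'+\epsilon s\le k\le s$ and $0\le r_i\le(my_i+m'y_i')/s$, then*
$$K_k(\nu)\le\operatorname{av}\min\{x_i\psi(r_i),1/\epsilon\}+\epsilon+C_{A,\epsilon}\left(d(\mu,y)+d(\mu',y')+s^{-1/8}\right).$$

*Proof.* With $B=1/\epsilon$, apply Lemma 4 to $\mu$ with the vector $\epsilon^2+m'y'/s$ in the role of $r$. Apply it next to $\mu'$ with the constant vector $\epsilon^2$. Finish with Lemma 1, taking $r=\epsilon^2$, and combine the three bounds by (2). $\square$

## 4. Passing the constant $(\ln 2)^2$

Suppose Theorem 2 is false. Then there is a sequence of triples $(s,v,\mu_0)$, with $s\to\infty$, in which every union $Y$ of at most $s$ members of the support $\mathcal F$ satisfies
$$\mu_0\{Z\subseteq Y\}\le\exp\{-(\lambda^2-o(1))v/s\}.$$
Limits are taken along this sequence, and $C$ denotes absolute constants.

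Any law supported on subsets of such a $Y$ has $\mathsf D(\cdot\|\mu_0)\ge\lambda^2-o(1)$. By (1),
$$\lambda^2-o(1)\le\mathsf D(\nu\|\mu_0)+K_s(\nu),\tag{3}$$
uniformly over the laws $\nu$ on $\mathcal F$. We first use (3) to restrict the profiles of laws near $\mu_0$.

Put $G(t)=t\psi(t)$. With $q=e^{-t}$, this equals $\ln q\,\ln(1-q)$. It is continuous on $[0,\infty]$, vanishes at both ends, and has a unique, nondegenerate maximum $G(\lambda)=\lambda^2$.

**LEMMA 5.** *The following hold uniformly over laws $\nu$ on $\mathcal F$, with $x=x(\nu)$ and $D=\mathsf D(\nu\|\mu_0)$.*

(a) *If $\nu$ is stable, then $\operatorname{av}(\lambda^2-G(x_i))\le D+o(1)$.*

(b) *$\operatorname{av}(\lambda-x_i)_+\le C\sqrt D+o(1)$. Consequently, $d(\nu,\lambda)\to0$ whenever $D\to0$.*

(c) *For fixed $0<\epsilon\le1/4$, $\operatorname{av}\min\{x_i,2/\epsilon\}\ge\lambda-2D-C\epsilon-o(1)$.*

*Proof.* (a) Fix a small $\epsilon$ and put $y_i=\min\{x_i,1/\epsilon\}$. Observe $\lceil\epsilon s\rceil$ independent samples from $\nu$, independent also of the set to be covered. This costs no information, and the uncovered part has mean profile at most $x_ie^{-\epsilon x_i}\le y_i$. Apply (2) and Corollary 3, with $\mu=\nu$, $m=\lceil(1-3\epsilon)s\rceil$, and no second law. By Lemma 2(b),
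$$K_s(\nu)\le\operatorname{av}\,y_i\psi((1-3\epsilon)y_i)+\epsilon+o(1).$$
As $\epsilon\to0$, the summand tends to $G(x_i)$ uniformly in $x_i$. Now use (3).

(b) Split $\nu$ into stable laws by Lemma 2(a). Apply (a) to each of them, with the inequality $(\lambda-t)_+^2\le C(\lambda^2-G(t))$. Then use (1) and Jensen's inequality. The assertion about the defect follows by applying the result to $\nu_\theta$ and using (1) again.

(c) Apply Corollary 3 with $\mu=\mu_0$, $y=\lambda$, and $m=\lceil(1-2\epsilon)s\rceil$. The number $\phi=\psi((1-2\epsilon)\lambda)$ lies in $[\lambda,\lambda+C\epsilon]$. By (3),
$$\lambda^2-o(1)\le D+\phi\operatorname{av}\min\{x_i,2/\epsilon\}+\epsilon.$$
Divide by $\phi$. $\square$

We next choose a law whose covariance, as well as its profile, is insensitive to a small amount of information. For $V\subseteq[v]$, write $\operatorname{av}_Vf=v^{-1}\sum_{i\in V}f_i$. Let $\Sigma(\nu)$ be $s$ times the covariance matrix of the indicators $(1_{i\in Z})_{i\in V}$, where $Z$ has law $\nu$. Put $\chi(\Sigma)=I-(I+\Sigma)^{-1}$, and let $\|\cdot\|$ be the Frobenius norm. Define
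$$\Delta(\nu,V)=\mathsf D(\nu\|\mu_0)+(1-|V|/v)+\operatorname{av}_V|x_i-\lambda| .$$

**LEMMA 6.** *Along a subsequence there are pairs $(\nu,V)$ such that $\Delta(\nu,V)\to0$ and*
$$\lim_{h\downarrow0}\ \limsup_{s\to\infty}\ \sup_{\theta:\ \mathsf I(Z;\theta)\le h}\ v^{-1}\,\mathbb E\,\|\chi(\Sigma(\nu_\theta))-\chi(\Sigma(\nu))\|^2=0 .\tag{4}$$

*Proof.* Split $\mu_0$ by Lemma 2(a). Some stable component has $\mathsf D\le s^{-1/4}$. By Lemma 5(a), this component and $V=\{i:x_i\le1\}$ have $\Delta\to0$.

Put $\kappa(\nu,V)=v^{-1}\operatorname{tr}\chi(\Sigma(\nu))$, which lies in $[0,1]$, and
$$\kappa^*=\lim_{\alpha\downarrow0}\ \liminf_{s\to\infty}\ \inf\{\kappa(\nu,V):\Delta(\nu,V)\le\alpha\}.$$
Choose a subsequence, and pairs along it, with $\Delta\to0$ and $\kappa\to\kappa^*$.

Suppose $\mathsf I(Z;\theta)\le h\le1$. The identity $|t-\lambda|=t-\lambda+2(\lambda-t)_+$ and Lemma 5(b) give $\mathbb E\Delta(\nu_\theta,V)\le C\sqrt h+o(1)$. By Markov's inequality and the definition of $\kappa^*$, the difference $\kappa(\nu,V)-\mathbb E\kappa(\nu_\theta,V)$ has upper limit at most zero when the limits are taken as in (4).

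Let $P=I+\Sigma(\nu)$, $P_\theta=I+\Sigma(\nu_\theta)$, and $R=P_\theta^{-1}-P^{-1}$. Since $P_\theta\succeq I$ and $\mathbb EP_\theta\preceq P$,
$$\mathbb E\|R\|^2\le\mathbb E\operatorname{tr}(RP_\theta R)\le\mathbb E\operatorname{tr}P_\theta^{-1}-\operatorname{tr}P^{-1}=v\{\kappa(\nu,V)-\mathbb E\kappa(\nu_\theta,V)\}.$$
This proves (4). $\square$

From now on we keep this subsequence and these pairs. Write $x=x(\nu)$, $\Sigma=\Sigma(\nu)$, and $m=\lfloor s/2\rfloor$.

The next lemma supplies the steering. Given weights on the tests missed by $m$ samples, it shifts $\nu$ toward those weights by an amount of order $\sqrt h$, at an information cost of only $h$. We use Eldan's stochastic localization [9], and we couple two laws through a shared Brownian motion, an idea used in [10].

**LEMMA 7.** *For each $c_0>0$ there is an $\alpha>0$, and for each $\Lambda\ge1$ there are then $c,h_0>0$, such that the following holds for fixed $0<h\le h_0$ and all large $s$.*

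*Let a finitely valued variable $\theta$ include independent samples $X_1,\dots,X_m$ from $\nu$. Let $\xi=\xi(\theta)\in[0,\Lambda]^V$ vanish on their union and satisfy $\mathbb E\operatorname{av}_V\min\{\xi_i,1\}\ge c_0$. Let $\zeta=\zeta(\theta)$ have entropy at most $\alpha v$. Then $\theta$ can be coupled with a finitely valued random law $\nu'$, independent of $\zeta$, so that*
$$\mathbb E\nu'=\nu,\qquad \mathbb E\,\mathsf D(\nu'\|\nu)\le h,\qquad \mathbb E\operatorname{av}_V\xi_i\,(x_i(\nu')-x_i)\ge c\sqrt h .$$

*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^V$, independent of $\zeta$, and put $\tau=\alpha/\Lambda^2$. Starting from $\nu^0=\nu$ and from the conditional law $\pi^0$ of $\theta$ given $\zeta$, solve
$$d\nu^t(z)=\sqrt h\,\nu^t(z)\,\langle 1_z-b^t,dW_t\rangle,\qquad d\pi^t(\vartheta)=\sqrt\tau\,\pi^t(\vartheta)\,\langle\xi(\vartheta)-\bar\xi^t,dW_t\rangle$$
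for $0\le t\le1$. Here $1_z$ is the indicator vector of $z\cap V$, $b^t$ is its mean under $\nu^t$, and $\bar\xi^t$ is the mean of $\xi$ under $\pi^t$. These are equations with smooth coefficients on finite-dimensional simplices, and their solutions are martingales.

Draw $\theta$ from $\pi^1$. It has its prescribed law, and its conditional law given $\mathcal G_t=\sigma(\zeta,W_{[0,t]})$ is $\pi^t$. The process $\nu^t$ is independent of $\zeta$.

Let $\Sigma_t=\Sigma(\nu^t)$, and let $\Gamma_t$ be the covariance matrix of $\xi$ under $\pi^t$. On $V$ we have $dx(\nu^t)=\sqrt h\,\Sigma_t\,dW_t$ and $d\bar\xi^t=\sqrt\tau\,\Gamma_t\,dW_t$. Hence
$$\mathbb E\sum_{i\in V}\xi_i(x_i(\nu^1)-x_i)=\sqrt{h\tau}\int_0^1\mathbb E\operatorname{tr}(\Gamma_t\Sigma_t)\,dt,\qquad\int_0^1\mathbb E\|\Gamma_t\|^2dt\le\frac{\Lambda^2v}\tau.\tag{5}$$
By Itô's formula,
$$\mathbb E\,\mathsf D(\nu^t\|\nu)=\frac h{2v}\int_0^t\mathbb E\operatorname{tr}\Sigma_{t'}\,dt'\le\frac h2\operatorname{av}_Vx_i\le h .$$
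Similarly, the unnormalized mutual information of $\theta$ and $\mathcal G_t$ is at most $\alpha v+\tau\Lambda^2v/2\le2\alpha v$.

We now bound the first integrand in (5) from below. Let $S_i$ be the number of samples containing $i$, for $i\in V$, and let $\bar S^t=\mathbb E(S\mid\mathcal G_t)$. Since the samples are independent, the average over $k$ of $\mathsf I(X_k;\mathcal G_t)$ is at most $6\alpha$. Applying Lemma 5(b) to their conditional laws gives
$$\mathbb E\operatorname{av}_V\left(\lambda-(s/m)\bar S_i^t\right)_+\le C\sqrt\alpha+o(1).$$
Bound $\bar\xi_i^t$ below by the conditional mean of $\min\{\xi_i,1\}$. If $\alpha$ is small in terms of $c_0$, this yields
$$\mathbb E\langle\bar\xi^t,\bar S^t\rangle\ge\frac ms\left(\lambda c_0-C\sqrt\alpha-o(1)\right)v\ge\frac{c_0v}5 .$$
On the other hand, $\langle\xi,S\rangle=0$ identically. Therefore
$$\mathbb E\langle\xi-\bar\xi^t,\,S-\bar S^t\rangle\le-c_0v/5 .\tag{6}$$

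The covariance matrix of $S-\bar S^t$ is at most $\operatorname{Cov}(S)=(m/s)\Sigma\preceq\Sigma$. This vector therefore lies in the range of $Q=\chi(\Sigma)$. With $Q^+$ denoting the pseudoinverse,
$$\mathbb E\langle S-\bar S^t,Q^+(S-\bar S^t)\rangle\le\operatorname{tr}(Q^+\Sigma)\le|V|+\operatorname{tr}\Sigma\le2v .$$
By (6) and the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}(\Gamma_tQ)\ge c_0^2v/50$.

Since $\Sigma_t\succeq\chi(\Sigma_t)$,
$$\operatorname{tr}(\Gamma_t\Sigma_t)\ge\operatorname{tr}(\Gamma_tQ)-\|\Gamma_t\|\,\|\chi(\Sigma_t)-Q\| .$$
By (4) and the second part of (5), the last term has expected integral at most $c_0^2v/100$ once $h_0$ is small enough. The first expression in (5) is then at least $\sqrt{h\tau}\,c_0^2v/100$.

Finally, partition the simplex into finitely many small cells, and let $\nu'$ be the conditional mean of $\nu^1$ on its cell. All the assertions hold with $c=\sqrt\tau\,c_0^2/200$. $\square$

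*Proof of Theorem 2.* We use two small constants, $h$ and $\sigma$, to be chosen in that order. Put
$$A=2/h,\qquad\epsilon=\sigma^2,\qquad\eta=\sqrt\sigma/A,\qquad\phi=\psi(\lambda/2+\sigma)\in[1,2].$$
We cover a set $Z$ of law $\nu$ in two stages.

*The first stage.* Apply Lemma 4 with $\mu=\nu$, $y=\lambda$, $r=\lambda/2+\sigma$, $B=2/\epsilon$, and $m=\lfloor s/2\rfloor$. Let $\theta$ and $u$ be as in that lemma, and put
$$\bar u_i=\min\{u_i,B/\phi\},\qquad M=\mathbb E\operatorname{av}\bar u_i.$$
Since $\Delta(\nu,V)\to0$ and $\psi'(\lambda)=-1$,
$$\mathsf I(Z;\theta)+\phi M\le\lambda\psi(\lambda+\sigma)+o(1)\le\lambda^2-\sigma/2 .\tag{7}$$
In particular, $M\le1$.

*The second stage.* Let $(\mu',y)$ be any finitely valued random pair, conditionally independent of $Z$ given $\theta$. Suppose that $\mu'$ is a law on $\mathcal F$, that $y\in[0,A]^v$, and that $d(\mu',y)=o(1)$ uniformly.

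Cover the remainder of $Z$ by Corollary 3. Use $\lceil(\frac12-\eta-2\epsilon)s\rceil$ samples from $\nu$, with the vector $\lambda$, and $\lceil\eta s\rceil$ samples from $\mu'$, with the vector $y$. We may take $r_i=\lambda/2-2\epsilon\lambda+\eta(y_i-\lambda)$. With $c_1=-\psi'(\lambda/2)>0$, Taylor's theorem gives
$$\phi/2\le\psi(r_i)\le\phi-c_1\eta(y_i-\lambda)+C\sigma .$$
The left inequality implies $\min\{u_i\psi(r_i),1/\epsilon\}\le\bar u_i\psi(r_i)$. Combining (2), (3), and (7), we obtain
$$c_1\eta\,\mathbb E\operatorname{av}\bar u_i(y_i-\lambda)\le C\sigma M-\sigma/2+\sigma^2+o(1).\tag{8}$$
Consequently, every such pair satisfies
$$\mathbb E\operatorname{av}\bar u_i(y_i-\lambda)\le CA\sqrt\sigma .\tag{9}$$
We shall construct a pair which violates (9).

*The remainder is spread over many tests.* Taking $\mu'=\nu$ and $y=\lambda$ in (8) gives $M\ge c_2$, for an absolute $c_2>0$. By (7), $\mathsf I(Z;\theta)\le\lambda^2-c_2$. We could also finish the covering by Lemma 1, using the remaining $s-m\ge s/2$ members and $r=c_2/8$. By (2) and (3),
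$$c_2-o(1)\le\mathbb E\operatorname{av}\min\{u_i\psi(c_2/8),2\}+c_2/4 .$$
Thus $\mathbb E\operatorname{av}\min\{\bar u_i,1\}\ge3c_0$, for an absolute $c_0>0$.

*The steered law.* Let $\alpha$ correspond to $c_0$ in Lemma 7. Choose an absolute constant $\Lambda\ge\max\{1,1/c_0\}$ so large that every nonnegative integer variable of mean at most $1/\Lambda$ has entropy at most $\alpha$. For $i\in V$, write
$$\bar u_i=\Lambda\zeta_i+\xi_i,\qquad\zeta_i=\lfloor\bar u_i/\Lambda\rfloor .$$
We have $\mathbb E\operatorname{av}_V\zeta_i\le1/\Lambda$. By subadditivity and concavity of entropy, $\zeta$ has entropy at most $\alpha v$. Also $\mathbb E\operatorname{av}_V\min\{\xi_i,1\}\ge3c_0-1/\Lambda-o(1)\ge c_0$, and $\xi$ vanishes on the samples of the first stage.

Take $\nu'$ from Lemma 7. Split it by Lemma 2(a), and let $\mu'$ be a component drawn with fresh randomness. Put $y_i=\min\{x_i(\mu'),A\}$. Then $d(\mu',y)=o(1)$ by Lemma 2(b), so (9) applies. Moreover, $y$ is independent of $\zeta$, $\mathbb E\mu'=\nu$, and $\mathbb E\,\mathsf D(\mu'\|\mu_0)\le h+o(1)$. Lemma 5(c), with $h$ in place of $\epsilon$, bounds the loss from truncation:
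$$\operatorname{av}_V(x_i-\mathbb Ey_i)\le Ch+o(1).\tag{10}$$

*The contradiction.* We estimate the three contributions to the left side of (9). The tests outside $V$ contribute $o(1)$, because $\bar u_i$ and $y_i$ are bounded. By Lemma 7 and (10),
$$\mathbb E\operatorname{av}_V\xi_i(y_i-\lambda)\ge c\sqrt h-C\Lambda h-o(1).$$
Finally, $\Lambda\,\mathbb E\zeta_i\le\mathbb Eu_i\le x_i$. Independence, (10), and $\operatorname{av}_V|x_i-\lambda|\to0$ give
$$\mathbb E\operatorname{av}_V\Lambda\zeta_i(y_i-\lambda)\ge-\operatorname{av}_Vx_i(\lambda-\mathbb Ey_i)_+\ge-Ch-o(1).$$
Substituting in (9) and letting $s\to\infty$, we find
$$c\sqrt h-C\Lambda h\le C\sqrt\sigma/h .$$
The constants $c$, $\Lambda$, and $h_0$ depend on neither $h$ nor $\sigma$. Choose $h\le\min\{h_0,1/4\}$ so that the left side is positive, and then choose $\sigma$ so small that the inequality fails. This contradiction proves Theorem 2. $\square$

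## 5. Discussion

With many positives in each part and $H/j_T$ large, a good average takes about $2.08H$ tests. A guarantee takes more, by a fixed factor, and at most about $2.72H$. The upper constant, $e$, is also the one which Bruno, Sun, and Torney found for the mean under their optimized random incidence designs [3]. Constant-weight designs therefore give a guarantee for the price which random incidence designs pay for an average.

The unfavorable configuration in Theorem 1 depends on the design. If the objects of each part are relabeled at random, every fixed configuration leaves $\mathbb E(\tilde N)$ unresolved negatives on average. Corollary 1 thus also shows that randomized designs are better than deterministic ones, in the leading constant, when every uncleared object is retested.

Some restriction on the $j_l$ is necessary. If each part has one positive, the parts can be tested separately, with distinct columns of equal size within each part. This leaves no unresolved negative and uses about $H/\ln2$ tests when the $n_l$ are large.

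Our proof argues by contradiction and gives no useful values for $\delta$ or $j_0$. It does not decide whether $e$ is the true constant for the guarantee. That constant corresponds to positives whose columns are nearly disjoint, whereas Lemma 7 produces only a slight preference for untouched tests. The proof also gives no upper bound for almost disjunctive codes, because the configurations it constructs may be very rare.
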